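# Close but Not Equal: The Number of Labels Changed by Scalable Spectral Clustering with Cosine Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen's scalable spectral clustering algorithm discards a diagonal term before computing eigenvectors, and the resulting eigenspace error is known to vanish as the data set grows. This paper asks how many points receive a different label as a result. For independent samples, under nondegeneracy conditions that allow overlapping clusters, we prove that this number converges in distribution without any normalization. We identify the limit for every dimension and number of clusters, and determine when the two outputs keep a positive probability of being different. For two clusters whose boundary is pushed in one direction, the limit is a generalized Poisson distribution.

**Keywords.** spectral clustering, cosine similarity, k-means, Poisson process

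## 1. Introduction

Spectral clustering [1,2] embeds the data by means of the leading eigenvectors of a normalized similarity matrix and then partitions the embedded points. Algorithm 1 is the version of Ng, Jordan and Weiss [2].

> **Algorithm 1** Exact spectral clustering
>
> **Input:** Weight matrix $W$, number of clusters $k$
>
> 1. Form $D=\operatorname{diag}(W\mathbf 1)$ and $\widetilde W=D^{-1/2}WD^{-1/2}$.
> 2. Stack the top $k$ eigenvectors of $\widetilde W$ as columns, and scale each row to unit length.
> 3. Partition the rows by $k$-means.

Its cost has motivated many approximations [3,4], including Chen's algorithm for cosine similarity [5]. An approximation is usually judged by its eigenspace error, although its output is a partition. We therefore ask: *on a large data set, does Chen's algorithm return the same partition as Algorithm 1, and if not, how many labels differ?*

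Earlier results do not decide this. Chen [6] bounds the eigenspace error for $n$ points by $O(n^{-1/2})$, and the Davis–Kahan theorem [7] improves this to $O(n^{-1})$. Huang et al. [8] convert eigenvector errors into approximate upper bounds on the fraction of changed labels. Guarantees for every label require separated clusters or a margin [9,10,11]. For $k$-means with overlapping clusters, Pollard's central limit theorem [12] and the work of Shamir and Tishby [13] describe label changes on the scale $\sqrt n$. On a finer scale, Lyu et al. [14] bound the number of boundary points that are candidates for a two-point reassignment by $O_P(\log n)$.

We obtain the limit law of the number of changed labels itself (Theorem 3.1). We then show when it is nontrivial (Theorem 3.2) and compute it for two clusters (Theorem 3.3). The main step is to describe the individual data points next to the boundaries of an optimal $k$-means partition.

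## 2. A Review of the Scalable Algorithm

Let $X\in\mathbb R^{n\times d}$ have nonnegative unit rows $x_1,\dots,x_n$. With cosine similarity, $W=XX^T-I$, so that

$$\widetilde W=G-D^{-1},\qquad G=\widetilde X\widetilde X^T,\qquad \widetilde X=D^{-1/2}X .$$

Chen [5] drops $D^{-1}$, which reduces the eigenproblem to a singular value decomposition of $\widetilde X$.

> **Algorithm 2** Scalable spectral clustering
>
> **Input:** Data matrix $X$, number of clusters $k$
>
> 1. Form $D=\operatorname{diag}(X(X^T\mathbf 1)-\mathbf 1)$ and $\widetilde X$.
> 2. Stack the top $k$ left singular vectors of $\widetilde X$ as columns, and scale each row to unit length.
> 3. Partition the rows by $k$-means.

The original algorithm can also remove a fraction of low-degree points. We set that fraction to zero, so that both algorithms label the same data. As in [12], $k$-means returns a global optimum. Let $N_n$ be the number of points labeled differently by the two algorithms, after the best matching of cluster names.

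## 3. Analysis

### 3.1. Insights

The following informal observations guide the proofs.

- Dropping $D^{-1}$ moves each embedded point by order $1/n$. If two clusters touch, order one points lie that close to their boundary.
- A point that changes sides moves two centroids by order $1/n$, which can make further points change sides. This feedback survives in the limit.
- Points near a fixed boundary form a Poisson process. The optimal boundary depends on the data, and this dependence will condition the process on the absence of any profitable reassignment.

### 3.2. The limit model

Fix $2\le k\le d$, and let $\mathcal X$ be the set of nonnegative unit vectors in $\mathbb R^d$.

**(A1)** The $x_i$ are independent copies of a vector $x$ whose density $f$ is continuous on the unit sphere and vanishes outside $\mathcal X$.

Put $m=Ex$, $\rho(x)=m\cdot x$ and $M=E[xx^T/\rho(x)]$. Then $\rho$ is bounded away from zero on $\mathcal X$. The matrix $M$ is positive definite, has positive entries, and satisfies $Mm=m$. By the Perron–Frobenius theorem its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$, with orthonormal eigenvectors $v_1=m/|m|,v_2,\dots,v_d$. Set $\lambda_{d+1}=0$.

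**(A2)** $\lambda_k>\lambda_{k+1}$.

The functions $u_r(x)=v_r\cdot x/\sqrt{\lambda_r\rho(x)}$ are orthonormal under the law of $x$. Write $u=(u_1,\dots,u_k)$, $V=[v_1\cdots v_k]$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $A=\Lambda^{-1/2}V^T$. The population embedding (compare [15]) is

$$y(x)=u(x)/|u(x)|=Ax/|Ax| .$$

Our last assumption is the nondegeneracy condition of [12].

**(A3)** The function $\frac12E\min_j|y(x)-c_j|^2$ has a unique minimizer $(c_1,\dots,c_k)$ up to order, and its Hessian there is positive definite.

**Boundaries.** Let $V_j\subset\mathcal X$ be the cell of $c_j$ and $p_j>0$ its probability. Let $\Gamma_{jl}$ consist of the $x$ whose nearest centers are exactly $c_j$ and $c_l$, and put

$$\tau_{jl}(x)=\tfrac12\big(|y(x)-c_l|^2-|y(x)-c_j|^2\big).$$

The map $y$ is a submersion, and the bisector of $c_j,c_l$ passes through the open unit ball. Hence $\nabla\tau_{jl}\neq0$ on $\{\tau_{jl}=0\}$, and ties with a third center form a null subset of this hypersurface.

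Let $\Gamma$ be the set of triples $\xi=(x,j,l)$ with $x\in\Gamma_{jl}$. Give it the finite measure $\sigma$ with density $f/|\nabla\tau_{jl}|$ relative to surface measure. Each boundary point occurs twice, as $\xi$ and as $-\xi=(x,l,j)$.

Let $a(\xi)\in(\mathbb R^k)^k$ have block $l$ equal to $(y(x)-c_l)/\sqrt{p_l}$, block $j$ equal to $-(y(x)-c_j)/\sqrt{p_j}$, and all other blocks zero. Define

$$K=\tfrac12\int_\Gamma aa^T\,d\sigma .$$

In the coordinates $\sqrt{p_j}\,c_j$, the Hessian in (A3) is $I-K$ (see [12], or the computation of $J$ in Lemma 3.3). Thus $\|K\|<1$.

**Drift.** With $\mu_{rj}=E[u_ru_j/\rho]$, define for $j\le k$

$$\dot u_j=-\frac1{\lambda_j}\Big(\frac{u_j}{\rho}-\sum_{r\le k}\mu_{rj}u_r+\sum_{r=k+1}^d\frac{\lambda_r\,\mu_{rj}}{\lambda_j-\lambda_r}u_r\Big),\qquad \psi=\frac{(I-yy^T)\dot u}{|u|}.\tag{1}$$

For a continuous $w:\mathcal X\to\mathbb R^k$, let $w^\sharp(x,j,l)=w(x)\cdot(c_l-c_j)$, and let $\overline w$ have blocks $E[w1_{V_j}]/\sqrt{p_j}$. Put

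$$b=\psi^\sharp+a\cdot\overline\psi,\qquad \beta=\int_\Gamma b_+\,d\sigma,\qquad \kappa=\operatorname*{ess\,sup}_{\xi}\int_\Gamma\big(a(\xi)\cdot a(\xi')\big)_+d\sigma(\xi'),$$

with $\kappa=0$ if $\sigma=0$. The functions $a$, $w^\sharp$ and $b$ are odd in $\xi$. We use the same formulas for triples with $x$ off the boundary.

**The limit variable.** Let $\Pi$ be a Poisson process of points $(t,\xi)\in(0,\infty)\times\Gamma$ with intensity $dt\,d\sigma$. For finite $S\subset\Pi$, a subscript $S$ denotes summation over $S$. Set

$$\mathcal E(S)=t_S-\tfrac12|a_S|^2 .$$

Call $\Pi$ *stable* if $\mathcal E(S)>0$ for every nonempty finite $S$. Let $S^*$ be the finite set that minimizes $\mathcal E(S)-b_S$, and let $N$ have the law of $|S^*|$ **given that $\Pi$ is stable**.

The first lemma shows that this definition makes sense. Fix a continuous $w$ and put $w^s=w+s\psi$ for $s=0,1$. For $z,h\in\mathbb R^{k^2}$, define

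$$F^s(h)=\tfrac12|h|^2-h\cdot(z+\overline{w^s})-\sum_{\Pi}\big(a\cdot h+(w^s)^\sharp-t\big)_+ .\tag{2}$$

**Lemma 3.1.**

(a) *For each $z$, almost surely $F^s$ has a unique minimizer $h^s$, and no expression inside $(\cdot)_+$ is zero there. Let $S^s$ be the finite set of points where it is positive. The set $S^*$ also exists and is unique almost surely.*

(b) $P(\Pi\text{ is stable})=\det(I-K)$.

(c) *For bounded Borel sets $B$ and integers $r\ge0$,*

$$\int P\big(h^0\in B,\ |S^0\triangle S^1|=r\big)\,dz=\operatorname{vol}(B)\det(I-K)\,P(N=r).$$

*Proof.* By the strong law of large numbers, as $R\to\infty$,

$$R^{-2}\sum_\Pi(Ra\cdot h-t)_+\to\tfrac12\int(a\cdot h)_+^2\,d\sigma=\tfrac12h^TKh .$$

The convergence is locally uniform in $h$ by convexity. Therefore $F^s(h)=\frac12h^T(I-K)h-h\cdot z+o(|h|^2)$, with an error that does not depend on $z$. Minimizers exist and satisfy

$$h^0=(I-K)^{-1}z+o(|z|)\qquad(|z|\to\infty).\tag{3}$$

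With $\zeta=z+\overline{w^s}$, completing the square gives

$$F^s(h)=\min_S\Big[\tfrac12|h-\zeta-a_S|^2+\big(t_S-(w^s)^\sharp_S-\tfrac12|\zeta+a_S|^2\big)\Big].$$

Almost surely, distinct sets give distinct values of the second term. So the optimal set is unique and $h^s=\zeta+a_{S^s}$. A zero expression in (2) would give two optimal sets. For $z=0$ and $w=0$ we have $S^1=S^*$. This proves (a).

Form $\Pi^h$ by replacing each $t$ with $t-a\cdot h-w^\sharp$, and reading a point $(t,\xi)$ with $t<0$ as $(-t,-\xi)$. Under this identification $\Pi$ has Lebesgue intensity along full lines, each of which is translated. Hence $\Pi^h$ has the law of $\Pi$. When $\Pi^h$ has no point with $t=0$, the identity $v_+=v+(-v)_+$ gives

$$F^s(h+h')=\text{const}+h'\cdot\nabla F^0(h)+\tfrac12|h'|^2-s\,h'\cdot\overline\psi-\sum_{\Pi^h}(a\cdot h'+s\psi^\sharp-t)_+ .$$

Complete the square again. We find that $h$ is the unique minimizer of $F^0$ exactly when $\nabla F^0(h)=0$ and $\Pi^h$ is stable. In that case $|S^0\triangle S^1|=|S^*(\Pi^h)|$.

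For fixed $\Pi$, the map $z\mapsto h^0=z+\overline w+a_{S^0}$ is a translation on each of countably many pieces. It is injective, because $\nabla F^0(h)=0$ determines $z$. Up to null sets, it is therefore a volume-preserving bijection onto $\mathcal H=\{h:\Pi^h\text{ is stable}\}$. By Fubini's theorem, the integral in (c) equals

$$\operatorname{vol}(B)\,P(\Pi\text{ is stable},\ |S^*|=r).$$

Finally, let $B$ be a growing ball about the origin. By (3), $\operatorname{vol}(\mathcal H\cap B)/\operatorname{vol}(B)\to\det(I-K)$ almost surely. This ratio is at most one and has mean $P(\Pi\text{ is stable})$. This proves (b), and hence (c). □

For $k=2$, part (b) is equivalent to a formula of Vysotsky [16] for integrated exponential random walks.

### 3.3. Convergence of the number of changed labels

We first express both embeddings through finitely many sample means. Let $\mathcal P$ be the space of functions $P(x)/\rho(x)^3$ on $\mathcal X$, where $P$ is a polynomial of degree at most four. Let the coordinates of $g$ be a basis of its mean-zero subspace, and put $g_n=\frac1n\sum_i g(x_i)$. The sample mean of every member of $\mathcal P$ is an affine function of $g_n$.

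Denote the unit rows of Algorithm 2 by $y_i^0$, and those of Algorithm 1 by $y_i^1$.

**Lemma 3.2.** *There are smooth maps $y_\eta(x)$ and $\psi_0(x)$, with $y_0=y$, such that whenever $g_n=O(n^{-1/2})$, suitable orthogonal coordinates give*

$$y_i^s=y_{g_n}(x_i)+\frac{\psi_0(x_i)+s\psi(x_i)}n+O(n^{-3/2})\quad\text{uniformly in }i.\tag{4}$$

*Proof.* Let $\delta=\frac1n\sum_i x_i-m=O(n^{-1/2})$. The degrees are $n\rho_i$, where $\rho_i=\rho(x_i)+x_i\cdot\delta-1/n$. Expanding $1/\rho_i$ to second order gives

$$M_n:=\widetilde X^T\widetilde X=\mathcal M(g_n)+n^{-1}E[xx^T/\rho^2]+O(n^{-3/2}),$$

where $\mathcal M$ is a polynomial map and $\mathcal M(0)=M$.

For symmetric $M'$ near $M$, with top-$k$ spectral projector $P'$, set

$$\mathcal A(M')=(V^TP'M'P'V)^{-1/2}V^TP'.$$

This map is smooth by (A2), and $\mathcal A(M)=A$. The columns of $\widehat U=\widetilde X\mathcal A(M_n)^T$ form an orthonormal basis of the top-$k$ eigenspace of $G$. Taking $y_\eta(x)$ to be the unit vector along $\mathcal A(\mathcal M(\eta))x$ proves (4) for $s=0$.

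For $s=1$ we use a resolvent expansion [17]. Take a contour that surrounds $[\lambda_k,1]$ and excludes $[0,\lambda_{k+1}]$. On it,

$$\mathcal R(\zeta)=(\zeta-G)^{-1}=\zeta^{-1}\big(I+\widetilde X(\zeta-M_n)^{-1}\widetilde X^T\big)\tag{5}$$

is bounded in both the $\ell^2$ and $\ell^\infty$ operator norms, since the rows of $\widetilde X$ are $O(n^{-1/2})$. As $D^{-1}=O(1/n)$, the top-$k$ projector $\widetilde P$ of $\widetilde W$ satisfies

$$\widetilde P\widehat U=\widehat U-\frac1{2\pi i}\oint\mathcal RD^{-1}\mathcal R\,\widehat U\,d\zeta\tag{6}$$

up to $O(n^{-5/2})$ in each row. Since $(I-\widetilde P)\widehat U=O(1/n)$, the Gram matrix of $\widetilde P\widehat U$ is $I+O(n^{-2})$. Orthonormalizing it therefore preserves this accuracy.

The rows of $\sqrt n\,\widehat U$ are $u(x_i)+O(n^{-1/2})$. Let $\mathcal G=\sum_r\lambda_ru_r\otimes u_r$. By (5), $\mathcal R$ acts on the sampled functions $u_j$ and $u_j/\rho$ as $(\zeta-\mathcal G)^{-1}$ does, with uniform error $O(n^{-1/2})$. Indeed, the averages involved are those of members of $\mathcal P$. So the correction to column $j$ in (6), multiplied by $n^{3/2}$, is

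$$-\frac1{2\pi i}\oint\frac{(\zeta-\mathcal G)^{-1}(u_j/\rho)}{\zeta-\lambda_j}\,d\zeta+O(n^{-1/2}).$$

The residues sum to $0$ along $u_r$ for $r\le k$, to $1/(\lambda_j-\lambda_r)$ along $u_r$ for $r>k$, and to $1/\lambda_j$ on $\ker\mathcal G$. The main term is thus $\dot u_j$. Normalizing the rows gives (4). □

Next we view the sample from a deterministic reference partition. Fix $\theta=(\eta,\gamma)\in\mathbb R^\nu$, where $\nu=\dim g+k^2$. Use the embedding $y_{\eta/\sqrt n}$ and the centers $c_{j,n}=c_j+\gamma_j/\sqrt{np_j}$. Let $j(x)$ be the resulting label, and $\tau_l^n(x)\ge0$ the corresponding version of $\tau_{j(x)l}(x)$.

For $\varepsilon_n\to0^+$ and continuous compactly supported $T$, the coarea formula and dominated convergence give

$$\varepsilon_n^{-1}E\sum_{l\ne j(x)}T\big(\tau^n_l(x)/\varepsilon_n,\,x,\,j(x),\,l\big)\to\int_0^\infty\!\!\int_\Gamma T\,d\sigma\,dt .\tag{7}$$

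Let $\Pi_n$ consist of the points $(n\tau^n_l(x_i),x_i,j(x_i),l)$ with $l\ne j(x_i)$. We give point configurations the vague topology. Put

$$\phi_n(x)=\Big(g(x)-\frac{\eta}{\sqrt n},\ \Big(1_{\{j(x)=j\}}\frac{y_{\eta/\sqrt n}(x)-c_{j,n}}{\sqrt{p_j}}\Big)_{j\le k}\Big),\qquad Z_n=\sum_i\phi_n(x_i).$$

Write $\phi$ for $\phi_n$ at $\theta=0$, and $\Sigma$ for its covariance matrix.

**Lemma 3.3.** *The matrix $\Sigma$ is positive definite; let $\varphi$ be the centered Gaussian density with this covariance. There is a matrix $J$ with $|\det J|=\det(I-K)$ such that, on each set $\{|Z_n|\le R\}$,*

$$n^{\nu/2}\,P\big((Z_n,\Pi_n)\in\cdot\,\big)\ \to\ \varphi(J\theta)\ \mathrm{Leb}\otimes\mathrm{Law}(\Pi)\quad\text{weakly}.$$

*Moreover, the sum of $\phi_n$ over either half of the sample lies in any given ball of radius $R$ with probability $O(n^{-\nu/2})$, uniformly in the center of the ball.*

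*Proof.* We begin with the mean. We have $E\phi=0$, because the $c_j$ are centroids. Passing from $0$ to $\theta$ relabels a point from $j$ to $l$ when

$$\sqrt n\,\tau_{jl}<a\cdot\gamma+\big((\partial_\eta y)\eta\big)^\sharp+o(1),$$

apart from a set of probability $o(n^{-1/2})$ near triple ties. Here $\partial_\eta y$ is the derivative of $y_\eta$ at $0$. Such a relabeling adds $a+o(1)$ to the second component of $\phi_n$. By the coarea formula and oddness, relabelings contribute $K\gamma$ plus a term linear in $\eta$ to the limit of $\sqrt nE\phi_n$. Adding the variation with labels held fixed, we get

$$\sqrt n\,E\phi_n\to J\theta,\qquad J=-\begin{pmatrix}I&0\\ *&I-K\end{pmatrix}.$$

We next claim that $|Ee^{i\omega\cdot\phi}|<1$ for $\omega=(\omega',\omega_1,\dots,\omega_k)\ne0$. Otherwise $\omega\cdot\phi$ lies almost surely in a coset of $2\pi\mathbb Z$. For each $j$, it is then constant on a small spherical cap inside $V_j\cap\{f>0\}$. Clearing denominators and squaring gives

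$$(\omega_j\cdot Ax)^2\rho(x)^6=P(x)^2|Ax|^2$$

for some polynomial $P$. By analyticity this holds on the whole sphere.

If $\omega_j\ne0$, choose $2\le r\le k$ with $(\omega_{j1},\omega_{jr})\neq0$, and substitute $x=v_1\cos\vartheta+v_r\sin\vartheta$. The left side is a nonzero entire function of $\vartheta$ with only real zeros. The right side has the factor $\cos^2\vartheta+\lambda_r^{-1}\sin^2\vartheta$, which has nonreal zeros because $0<\lambda_r<1$. Hence every $\omega_j=0$. Then $\omega'\cdot g$ is constant, so $\omega'=0$.

This proves the claim, which implies that $\Sigma$ is positive definite. Since $\phi_n\to\phi$ boundedly and almost surely, it also gives $|Ee^{i\omega\cdot\phi_n}|\le e^{-c|\omega|^2}$ on any given compact set, for some $c>0$ and all large $n$.

Now take $T\ge0$ as in (7). Let $T_n(x)$ be the sum in (7) with $\varepsilon_n=1/n$, and put $\chi_n(\omega)=Ee^{i\omega\cdot\phi_n-T_n}$. Since $P(T_n\ne0)=O(1/n)$, we have $|\chi_n(\omega)|^n\le Ce^{-cn|\omega|^2}$ on compact sets. Also,

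$$\chi_n(\omega/\sqrt n)^n\to\exp\Big(i\omega\cdot J\theta-\tfrac12\omega^T\Sigma\omega-\iint(1-e^{-T})\,d\sigma\,dt\Big).$$

For continuous integrable $H$ with compactly supported Fourier transform, Fourier inversion and dominated convergence yield

$$n^{\nu/2}E\big[H(Z_n)e^{-\sum_{\Pi_n}T}\big]\to\varphi(J\theta)\,E\big[e^{-\sum_\Pi T}\big]\int H .$$

Fix one strictly positive such function $H_0$, and apply this to all $H(z)=H_0(z)e^{i\zeta\cdot z}$. The continuity theorem for Fourier and Laplace functionals gives weak convergence of the measures weighted by $H_0$. The first assertion follows on dividing by $H_0$.

For the second assertion, dominate the indicator of the ball by a multiple of a translate of $H_0$. Then use inversion and the Gaussian bound with $T=0$. □

This Fourier argument follows the classical proof of local limit theorems such as Stone's [18].

Suppose now that $Z_n=(z',z)$ satisfies $|Z_n|\le R$. Then $g_n=\eta/\sqrt n+z'/n$, and (4) becomes

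$$y_i^s=y_{\eta/\sqrt n}(x_i)+w^s(x_i)/n+O(n^{-3/2}),\qquad w=(\partial_\eta y)z'+\psi_0 .\tag{8}$$

Take the $k$-means cost of $(y_i^s)$ at the centers $c_{j,n}+h_j/(n\sqrt{p_j})$. Subtract $\sum_i|y_i^s-c_{j(x_i),n}|^2$ and multiply by $n/2$. Expanding the squares gives

$$F_n^s(h)=\sum_j\frac{n_j}{2np_j}|h_j|^2-h\cdot(z+\overline{w^s_n})-\sum_i\max_{l\ne j(x_i)}(\Delta_{il})_+ ,\tag{9}$$

$$\Delta_{il}=a\cdot h+(w^s)^\sharp-n\tau_l^n(x_i)+O\Big(\frac{1+|h|}{\sqrt n}+\frac{|h|^2}n\Big).$$

Here $n_j$ counts the points with reference label $j$, and $\overline{w_n^s}$ is the sample version of $\overline{w^s}$ up to $O(n^{-1/2})$. The quantity $\Delta_{il}$ is the gain from assigning point $i$ to center $l$.

**Lemma 3.4.** *Fix $\theta$ and $R$. For every sufficiently large $L$ there are events $\mathcal B_n$ with*

$$\limsup_n\, n^{\nu/2}P(|Z_n|\le R,\ \mathcal B_n)\le C/L,$$

*where $C$ does not depend on $L$, such that the following hold uniformly on $\{|Z_n|\le R\}\setminus\mathcal B_n$. First, $n_j/n\to p_j$ and $\overline{w_n^s}\to\overline{w^s}$. Second, for large $n$, all optimal centers for either embedding, suitably ordered, have $|h|<L$.*

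*Proof.* Since $\|K\|<1$, there is $\epsilon>0$ such that $\frac12\int(a\cdot h+2\epsilon)_+^2d\sigma\le\frac12-3\epsilon$ for all unit $h$. Put

$$Y(h)=\sum_{\Pi_n}(a\cdot h+2\epsilon|h|-t)_+ .$$

Apply (7) with $\varepsilon_n=|h|/n$, and use compactness of the set of directions. For small $\delta>0$, large $n$ and $0<|h|\le\delta n$, we get

$$EY(h)\le(\tfrac12-2\epsilon)|h|^2,\qquad \operatorname{Var}Y(h)\le C|h|^3 .$$

Choose a net of $\{L\le|h|\le\delta n\}$ with a bounded number of points in each dyadic shell. Make it fine enough that every $h$ has a net point $h'$ with $|h'|\le|h|$ and $a\cdot h+\epsilon|h|\le a\cdot h'+2\epsilon|h'|$ for all values of $a$.

Call a half of the sample *bad* if either of the following occurs.

- At some net point, its contribution to $Y(h')$ exceeds its mean by $\epsilon|h'|^2/2$.
- One of the following averages over that half differs from its limit by more than a tolerance tending slowly to zero: the $k$-means cost of the points $y(x_i)$, uniformly over centers in the unit ball, or $1_{\{j(x_i)=j\}}$ times one of $1,\partial_\eta y,\psi_0,\psi$.

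By Chebyshev's inequality summed over the shells, and by the law of large numbers, a half is bad with probability at most $C/L+o(1)$. Let $\mathcal B_n$ be the event that some half is bad. Conditioning on that half and applying the second assertion of Lemma 3.3 to the other half gives the probability bound.

Outside $\mathcal B_n$ the stated averages converge. The $k$-means costs of both embeddings also converge uniformly, so uniqueness in (A3) forces $|h|\le\delta n$ at any optimum. For $L$ large, $\delta$ small and $L\le|h|\le\delta n$, the last sum in (9) is at most $Y(h')\le(\frac12-\epsilon)|h|^2$. Hence

$$F_n^s(h)\ge(\epsilon-o(1))|h|^2-C|h|>0\ge F_n^s(0),$$

and such an $h$ is not optimal. □

We now average over the reference partition, in the spirit of the Kac–Rice formula.

**Theorem 3.1.** *Under (A1)–(A3), $P(N_n=r)\to P(N=r)$ for every $r\ge0$. In particular, $N_n=O_P(1)$.*

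*Proof.* Let $\hat c_j$ be the centers of Algorithm 2 in the coordinates of Lemma 3.2, ordered to be closest to $(c_j)$. Put $\hat\theta_n=\big(g_n,(\sqrt{p_j}(\hat c_j-c_j))_j\big)$, or $\hat\theta_n=0$ if those coordinates are undefined. Let $\mathcal C$ be the open cube of side one centered at $0\in\mathbb R^\nu$, and define

$$\mathcal D_n(\theta)=\{N_n=r,\ n\hat\theta_n-\sqrt n\,\theta\in\mathcal C\}.$$

By Fubini's theorem,

$$P(N_n=r)=\int n^{\nu/2}P(\mathcal D_n(\theta))\,d\theta .\tag{10}$$

Fix $\theta,R,L$. Let $\Omega$ be the set of configurations $(z',z,\Pi)$ for which, with $w$ as in (8), the conclusion of Lemma 3.1(a) holds and

$$|(z',z)|<R,\qquad |h^0|,|h^1|<L,\qquad (z',h^0)\in\mathcal C,\qquad |S^0\triangle S^1|=r .$$

Consider any sequence of data sets outside $\mathcal B_n$ along which $(Z_n,\Pi_n)$ converges to a point of $\Omega$. For $|h|\le L$, only boundedly many points of $\Pi_n$ contribute to (9), and they converge to points of $\Pi$. Eventually no data point supplies two of them, because $\Gamma_{jl}\cap\Gamma_{jl'}=\emptyset$ for $l\neq l'$. Thus $F_n^s\to F^s$ uniformly on $|h|\le L$.

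By Lemma 3.4, the optimal values of $h$ converge to $h^s$. No expression in (2) is zero at $h^s$, so the points that leave their reference labels eventually correspond exactly to $S^s$. Any other matching of the cluster names gives order $n$ disagreements. Hence $\mathcal D_n(\theta)$ eventually holds along the sequence.

It follows that every compact subset of $\Omega$ has a neighborhood on which $\mathcal D_n(\theta)\cup\mathcal B_n$ holds for large $n$. Lemma 3.3, the portmanteau theorem and Lemma 3.4 give

$$\liminf_n\, n^{\nu/2}P(\mathcal D_n(\theta))\ge\varphi(J\theta)\,\big(\mathrm{Leb}\otimes\mathrm{Law}(\Pi)\big)(\Omega)-C/L .$$

Let $L\to\infty$ and then $R\to\infty$. By Lemma 3.1(c), the right side tends to $\varphi(J\theta)\det(I-K)P(N=r)$.

Since $\int\varphi(J\theta)\,d\theta=1/\det(I-K)$, Fatou's lemma in (10) gives $\liminf P(N_n=r)\ge P(N=r)$. These lower bounds sum to one, so each of them is a limit. □

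The proof also shows that one correction step removes the disagreement. Let $\hat u_r$ and $\hat\lambda_r^{1/2}$ be the left singular vectors and singular values of $\widetilde X$, and put $\hat\mu_{rj}=\hat u_r^TD^{-1}\hat u_j$.

**Corollary 3.1.** *In Algorithm 2, replace each $\hat u_j$, $j\le k$, by*

$$\hat u_j-\frac1{\hat\lambda_j}\Big(D^{-1}\hat u_j-\sum_{r\le k}\hat\mu_{rj}\hat u_r+\sum_{r=k+1}^d\frac{\hat\lambda_r\hat\mu_{rj}}{\hat\lambda_j-\hat\lambda_r}\hat u_r\Big),$$

*at a total cost of $O(nd^2)$. Under (A1)–(A3), the output then equals that of Algorithm 1 with probability tending to one.*

*Proof.* Up to an orthogonal transformation, these columns form the right side of (6). Their normalized rows therefore satisfy (4) with $s=1$. Add agreement with Algorithm 1 to the event $\mathcal D_n(\theta)$. The lower bounds in the preceding proof are unchanged and still sum to one. □

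### 3.4. The limit distribution

**Theorem 3.2.** *Assume (A1)–(A3).*

(a) *We have $P(N=0)\ge e^{-\beta}$ and $P(N=1)\ge\beta e^{-\beta-\kappa}$. Thus Algorithms 1 and 2 agree with probability tending to one if and only if $\beta=0$.*

(b) *Let $d>k$. Suppose that $f$ is positive somewhere on $\Gamma_{jl}$, and that the embedded mean direction $y(v_1)=(1,0,\dots,0)$ is not equidistant from $c_j$ and $c_l$. Then $\beta>0$.*

*Proof.* For a bounded function $q\ge0$ on $\Gamma$, call $\Pi$ *stable above $q$* if $\mathcal E(S)>q_S$ for all nonempty finite $S$. This means that no point has $t\le q(\xi)$ and that the shifted process $(t-q(\xi),\xi)$ is stable. Therefore

$$P(\Pi\text{ is stable above }q)=e^{-\int q\,d\sigma}\,P(\Pi\text{ is stable}).\tag{11}$$

Taking $q=b_+$ gives the first bound.

For the second bound, suppose that one point $(t,\xi)$ satisfies $0<t-\frac12|a(\xi)|^2<b(\xi)$, and that the other points are stable above $b_++(a(\xi)\cdot a)_+$. Then $\Pi$ is stable and $S^*$ is that single point. The Mecke formula [19] and (11) give $P(N=1)\ge\beta e^{-\beta-\kappa}$.

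For (b), suppose that $\beta=0$. Since $b$ is odd and continuous, it vanishes on the nonempty set $O=\Gamma_{jl}\cap\{f>0\}$. By (1),

$$\dot u/|u|=-\Lambda^{-1}y/\rho+A'x/|Ax|$$

for a constant matrix $A'$. Also $\rho=|m|\,y_1|Ax|$. Hence

$$\rho\,b=-(c_l-c_j)^T(I-yy^T)\Lambda^{-1}y+\ell_y(x),$$

where the linear form $\ell_y$ depends only on $y$.

Each fiber of $y$ in $O$ is an open subset of the unit sphere of a subspace of dimension $d-k+1\ge2$. An affine function vanishing on such a set has zero constant term. So

$$(c_l-c_j)^T(I-yy^T)\Lambda^{-1}y=0\quad\text{on }y(O).$$

The set $y(O)$ is open in the intersection of the unit sphere with the bisector of $c_j,c_l$. By analyticity, the identity holds on a connected component of this intersection that meets $y(O)$. It says that this component is invariant under the flow $y\mapsto e^{-t\Lambda^{-1}}y/|e^{-t\Lambda^{-1}}y|$.

Points of $y(O)$ have $y_1>0$, and $\lambda_1>\lambda_2$, so they flow to $(1,0,\dots,0)$. That point therefore lies on the bisector, a contradiction. □

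**Theorem 3.3.** *Assume (A1)–(A3), $k=2$ and $\beta>0$. Suppose that $b$ has one sign $\sigma$-almost everywhere on the triples $(x,1,2)$, which is automatic when $d=2$. Then $\kappa=\|K\|<1$ and*

$$\lim_{n\to\infty}P(N_n=r)=\frac{\beta(\beta+\kappa r)^{r-1}}{r!}\,e^{-\beta-\kappa r},\qquad r=0,1,2,\dots\tag{12}$$

*Proof.* We first show that $y$ is constant $\sigma$-almost everywhere. The law of $y$ lies on the half circle $y_1>0$. If both intersections of the circle with the bisector carried mass, they would cut this half circle into three arcs of positive probability. Let the middle arc have centroid $c_1$, and let the outer arcs have centroids $c_L,c_R$ and masses $p_L,p_R$.

A chord joining the outer arcs subtends an obtuse angle at each point of the middle arc. Averaging gives $(c_L-c_1)\cdot(c_R-c_1)<0$, and consequently

$$(p_L+p_R)|c_2-c_1|^2<\max\big(p_L|c_L-c_1|^2,\ p_R|c_R-c_1|^2\big).$$

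The left side is the cost saved by using $c_2$ in addition to $c_1$. Using $c_L$ or $c_R$ instead would save more, contradicting optimality. When $d=2$ the map $y$ is injective, so the boundary mass sits at a single $x$ and the sign condition holds.

Thus $a=\pm a_0$ for a fixed vector $a_0$. Let $\alpha=|a_0|^2$, and let $\sigma_0$ be the mass of one orientation of $\Gamma$. Then $\kappa=\alpha\sigma_0=\|K\|$.

Split $\Pi$ by orientation into independent processes $\Pi^+$ and $\Pi^-$, with $b\ge0$ on $\Pi^+$. We have

$$\mathcal E(S^+\cup S^-)=\mathcal E(S^+)+\mathcal E(S^-)+\alpha|S^+||S^-| .$$

So $\Pi$ is stable exactly when both parts are, and then $S^*\subset\Pi^+$. It suffices to consider $\Pi^+$.

Let $S\subset\Pi^+$ have $r$ points. Then $\Pi^+$ is stable with $S^*=S$ if and only if both of the following hold.

1. Every $S'\subset S$ of size $s\ge1$ satisfies $\alpha s^2/2<t_{S'}<b_{S'}+\alpha(rs-s^2/2)$.
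2. The process $\Pi^+\setminus S$ is stable above $b+\alpha r$.

Necessity follows from stability and from comparing $S$ with its subsets and supersets. Conversely, condition 2 implies that adding outside points to any subset of $S$ increases both $\mathcal E$ and $\mathcal E-b$. Condition 1 then handles the subsets of $S$.

The case $r=0$ follows from (11). For $r\ge1$, the multivariate Mecke formula and (11) give

$$P(N=r)=\frac{e^{-\beta-\kappa r}}{r!}\int\mathcal V(b_1,\dots,b_r)\,d\sigma^{\otimes r}.$$

Here the integral is over the positive orientation, $b_i=b(\xi_i)$, and $\mathcal V$ is the volume of the set of $(t_1,\dots,t_r)$ satisfying condition 1.

Up to a null set, that region is the zonotope

$$\tfrac\alpha2\mathbf 1+\sum_i[0,b_ie_i]+\alpha\sum_{i<j}[e_i,e_j].$$

Indeed, a vector orthogonal to $r-1$ independent generators is a multiple of the indicator of some $S'$. The extreme values of $t_{S'}$ on the zonotope are exactly the bounds in condition 1.

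The volume of a zonotope is the sum of the absolute determinants of all $r$-element sets of its generators [20]. Here that sum counts spanning trees on $\{0,\dots,r\}$, with weight $b_i$ on edge $0i$ and weight $\alpha$ on the other edges (compare [21]). By the matrix-tree theorem,

$$\mathcal V=\det\big(\operatorname{diag}(b_1,\dots,b_r)+\alpha(rI-\mathbf 1\mathbf 1^T)\big).$$

This is affine in each $b_i$, so in the integral each $b_i$ may be replaced by its average $\beta/\sigma_0$. The integral is therefore

$$\sigma_0^r\cdot\frac\beta{\sigma_0}\Big(\frac\beta{\sigma_0}+\alpha r\Big)^{r-1}=\beta(\beta+\kappa r)^{r-1}.$$

Theorem 3.1 now gives (12). □

**Example.** The hypotheses hold, with $\beta>0$, for a noisy version of the mixture of cones in [6]. Fix positive weights $\pi_1,\dots,\pi_k$ that sum to one and are not all equal, and let

$$f=(1-\varepsilon)\sum_j\pi_jf_j+\varepsilon f_0 .$$

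Each $f_j$ is a continuous density supported in $\mathcal X$ within angle $\varepsilon$ of the $j$th coordinate axis. The continuous density $f_0$ is fixed, is compactly supported in the open orthant, and is positive at $\mathbf 1/\sqrt d$.

As $\varepsilon\to0$, $\rho$ stays bounded below on the support and $M\to\operatorname{diag}(I_k,0)$. This gives (A2). In suitable coordinates $A\to[I_k\ 0]$, so all optimal centers approach $e_1,\dots,e_k$. In a fixed neighborhood of that configuration, the boundaries meet only the noise. There the Hessian is $\operatorname{diag}(\pi)\otimes I+O(\varepsilon)$, and strict convexity gives (A3).

In (1), the terms with $r>k$ are $O(\sqrt{\lambda_r})$, and $E[uu^T/\rho]\to\operatorname{diag}(\pi)^{-1}$. Hence $\psi\to(I-yy^T)\operatorname{diag}(\pi)^{-1}y$ and $\overline\psi\to0$. Uniformly on the support of $\sigma$, where $y_j$ is bounded below,

$$b(x,j,l)=y_j(x)\Big(\frac1{\pi_l}-\frac1{\pi_j}\Big)+o(1).$$

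Every $\Gamma_{jl}$ has positive mass. So $\beta>0$ for every sufficiently small $\varepsilon>0$. For $k=2$, formula (12) applies in every dimension $d$.

## 4. Discussions

The limit (12) is the generalized Poisson distribution of Consul and Jain [22], with mean $\beta/(1-\kappa)$. It is the total size of a branching process with Poisson$(\beta)$ ancestors and Poisson$(\kappa)$ offspring. Related laws describe clusters of sticky particles [23]. Here the quantities have the following meanings.

- $\sigma$ measures how much the clusters touch. If $f$ vanishes on the boundaries, then $\beta=0$ and the algorithms agree with probability tending to one.
- $\beta$ is the expected number of points pushed across a boundary by the term $D^{-1}$, before any feedback.
- $\kappa$ is the expected number of further points displaced by each point that changes sides.

In the example the drift has a definite direction. Dropping $D^{-1}$ pushes boundary points toward the larger cluster.

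Our results concern fixed $d$ and $k$, globally optimal $k$-means, and no outlier removal. For $k\ge3$, or when the drift changes sign along a boundary, Theorem 3.1 identifies the limit, but we do not have a closed formula for it.

## 5. Conclusion

The number of labels changed by the scalable algorithm stays bounded in probability as the data set grows, even for overlapping clusters. It need not tend to zero, because the spacing of the points at a boundary shrinks at the same rate as the perturbation. Its limit law is governed by a conditioned Poisson process, and a correction of linear cost in $n$ removes the disagreement.
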